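# Listing All Depth-3 Circuits with Two Multiplication Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many depth-3 circuits with two multiplication gates can compute the same polynomial. For a polynomial of degree $d$ and depth-3 rank $r$, the circuit is known to be unique once $r$ exceeds a large multiple of $\log d$. We determine what happens below this threshold. There is an absolute constant $c$ such that the following hold for every $r\ge5$.

1. **Counting:** Over any field the number of circuits is at most $2^{O(d^{c/r})}$. For $r\le\frac1{12}\log d$ there are polynomials with at least $2^{d^{1/(2r)}/4}$ circuits. So the maximum number of circuits becomes polynomial at rank $\Theta(\log d/\log\log d)$.
2. **Listing:** Over a finite field $\mathbb F$, *all* the circuits can be found from black-box access in randomized time $\mathrm{poly}(n,d,\log|\mathbb F|)\cdot2^{O(d^{c/r})}$. This is polynomial for $r\ge c\log d/\log\log d$. The best previous polynomial-time algorithm for finding even one circuit required rank $\Omega(\log^3d)$.

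The upper bounds rest on a theorem about hypersurfaces. Modulo an irreducible form of degree $e$ with $r\ge5$ essential variables, there are only $O(e^{c/r})$ independent multiplicative relations among all linear forms.

## 1 Introduction

This paper studies the ways in which one polynomial can be written as a sum of two products of linear forms. Such a representation is called a $\Sigma\Pi\Sigma(2)$ circuit. Shpilka [Shp09] gave the first interpolation algorithms for these circuits. In the multilinear case his algorithm returns every multilinear circuit for the polynomial, which shows that there are few of them. In the general case it returns a $\Sigma\Pi\Sigma(2)$ circuit only when the rank is so high that the circuit is unique.

We ask how long the list of circuits can be in the general case, and how fast it can be computed. We begin with what is known about the two questions.

### 1.1 Uniqueness of depth-3 circuits

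Two circuits for one polynomial give an identically zero circuit with four multiplication gates, so rank bounds for identities imply uniqueness. The bound of [DS06] gives uniqueness at rank $\Omega(\log^2d)$ [Shp09, Corollary 7], and the bound of [SS13] lowers this to $\Omega(\log d)$.

At rank 4 the number of circuits is not bounded in terms of $d$, since
$$xy+zw=x(y+\lambda z)+z(w-\lambda x)\quad\text{for every scalar }\lambda .$$
We know of no work on the number of circuits between these extremes. A structural result of Sinha [Sin22] can be used to get the bound $d^{O(d)}$ for rank at least 5, but this bound does not improve as the rank grows.

### 1.2 Reconstruction of depth-3 circuits

Over a finite field, the algorithm of [Shp09] finds the circuit in quasi-polynomial time when the rank is $\Omega(\log^2d)$. Sinha [Sin22] finds it in time $\mathrm{poly}(n,d,\log|\mathbb F|)$ when the rank is $\Omega(\log^3d)$. For lower rank both output circuits with many multiplication gates, and [Sin22] points to the failure of uniqueness as an obstacle to doing better.

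In characteristic zero, rank above a constant gives uniqueness and an efficient algorithm [Sin16]. The algorithms for larger top fan-in [KS09, SS25, SSV25] output generalized circuits, in which the low-rank parts need not be decomposed.

### 1.3 Definitions and statement of results

We work with homogeneous polynomials, or *forms*. Homogenization reduces affine circuits of degree at most $d$ to this case, and changes the rank by at most one. Logarithms are to base 2. The letter $c$ denotes an absolute constant that may change between statements, and $O(\cdot)$ hides absolute constants.

A form is *split* if it is a nonzero product of linear forms. A *circuit* for a nonzero form $f\in\mathbb F[x_1,\dots,x_n]$ is an unordered pair of forms, split over $\mathbb F$, whose sum is $f$. Taking out their greatest common divisor $G$, we write the circuit as
$$f=G\,(A-B),\qquad \gcd(A,B)=1 .$$
Its *rank* is the dimension of the span of the linear factors of $AB$, and $\operatorname{rank}(f)$ is the least rank of a circuit for $f$. As in [Shp09], $\operatorname{Lin}(f)$ is the product of the linear factors of $f$, and $\operatorname{sim}(f)=f/\operatorname{Lin}(f)$.

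**Theorem 1.** *Over any field, a form of degree $d$ and rank $r\ge5$ has at most $2^{O(d^{c/r})}$ circuits.*

Only the value of $c$ can be improved.

**Theorem 2.** *For $5\le r\le\frac1{12}\log d$ there is a form of degree $d$ and rank $r$, over a finite field of characteristic two, that has at least $2^{d^{1/(2r)}/4}$ circuits.*

Thus the number of circuits is polynomial in $d$ for $r\ge c\log d/\log\log d$, and can be superpolynomial for $r\le\frac13\log d/\log\log d$. The upper bound is algorithmic.

**Theorem 3.** *Let $f$ be an $n$-variate form of degree $d$ and rank $r\ge5$ over a finite field $\mathbb F$. There is a randomized algorithm that, given $n$, $d$ and a black box for $f$, lists all circuits for $f$ with probability $1-o(1)$, in time $\mathrm{poly}(n,d,\log|\mathbb F|)\cdot2^{O(d^{c/r})}$. If $\mathbb F$ is small, the queries come from an extension of size $\mathrm{poly}(n,d)$.*

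By Theorem 2 this running time is optimal for listing, up to the value of $c$. We prove no lower bound for finding a single circuit. Our value of $c$ is large, so for small constant $r$ Theorem 1 does not improve on $d^{O(d)}$.

To state the result behind these theorems, let $\mathbb K$ be an algebraically closed field. A *point* is a nonzero linear form over $\mathbb K$ up to a scalar, and we fix a representative of each point. Let $h$ be an irreducible form of degree at least 2. A *relation* modulo $h$ is a finitely supported integer function $\delta$ on points such that $\sum_z\delta(z)=0$ and
$$\prod_z z^{\delta(z)}\ \text{ is a constant in the fraction field of }\mathbb K[x_1,\dots,x_n]/(h).$$
The relations form a group $\Lambda(h)$ under addition. We write $\dim\Lambda(h)$ for the dimension of its rational span. The number of *essential variables* of $h$ is the dimension of the smallest space $V$ of linear forms with $h\in\mathbb K[V]$.

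**Theorem 4.** *If $h$ is irreducible of degree $e\ge2$ and has $r\ge5$ essential variables, then $\dim\Lambda(h)=O(e^{c/r})$.*

### 1.4 Techniques

Let $h$ be a nonlinear irreducible factor of $f$. Every circuit $G(A-B)$ for $f$ satisfies $A/B\equiv1$ modulo $h$. So all the circuits are vectors in the single lattice $\Lambda(h)$. We show that they are well separated, which gives Theorem 1 by a volume argument. To list them, we compute the span of the lattice, cover it by a net, and decode each net point.

For Theorem 4, each subspace of codimension two on which $h$ vanishes imposes a linear equation on $\Lambda(h)$. Two points occur together in at most one equation. The equations have integer coefficients whatever the characteristic of $\mathbb K$, so the rank bound for complex design matrices [BDWY11] applies. The main work is to show that, after passing to a subgroup of small codimension, the relevant points occur in many equations.

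Several ingredients are borrowed. The use of subspaces of codimension two, and the argument that they are finite in number, are from [Sin22]. Lemma 6 is a form of the Loomis–Whitney inequality [LW49], and plays the role that locally decodable codes play in [Shp09]. The decoding step is the one used for Goppa codes [SKHN75]. Bounds exponential in the rank of a multiplicative group are familiar from unit equations (see [EZ04]); here the problem is to bound that rank. Theorem 2 combines a pigeonhole argument in the style of [EST88] with subspace polynomials [Ore33], which also underlie the identities of logarithmic rank in [KS07].

### 1.5 Organization

Section 2 contains notation and tools. Theorem 4 is proved in Section 3, Theorems 1 and 2 in Section 4, and Theorem 3 in Section 5.

## 2 Preliminaries

### 2.1 Lines and initial forms

All subspaces below are spaces of linear forms over $\mathbb K$, and we also regard them as sets of points. A *line* is a subspace of dimension two. Two subspaces are *disjoint* if they share no point. Subspaces are *independent* if their sum is direct. A subspace $Z$ meets at most $\dim Z$ members of an independent family.

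A *fiber* of a subspace $U$ is a set $(U+y)\setminus U$ with $y\notin U$. We write $\bar y$ for the image of $y$ modulo $U$.

Extend a basis of $U$ to a system of coordinates. For a nonzero form $h$, let $\operatorname{ord}_Uh$ be the least degree of a monomial of $h$ in the variables of $U$. Let $\operatorname{in}_Uh$ be the sum of the terms of that degree, with the other variables read modulo $U$. The map $\operatorname{in}_U$ is multiplicative and independent of the coordinates. It sends a linear form $z$ to $z$ if $z\in U$, and to $\bar z$ otherwise.

Now let $h$ have degree $e$ and no linear factor. Put $e(U)=e-\operatorname{ord}_Uh$. This number does not increase when $U$ grows, and it is zero only if $h\in\mathbb K[U]$.

An *$h$-line* is a line $\ell$ such that $h$ lies in the ideal $(\ell)$. Write $h|_x$ for $h$ modulo the point $x$. For a line $\ell\ni x$, let $m(x,\ell)$ be the multiplicity of the linear form $\ell/x$ in $h|_x$. It is positive exactly when $\ell$ is an $h$-line, and $m(x,\ell)\ge\operatorname{ord}_\ell h$. In particular each point lies on at most $e$ $h$-lines.

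**Lemma 5.**

*(a) If $x\in U$, then $\sum_{\ell\ni x,\ \ell\not\subseteq U}m(x,\ell)\le e(U)$. When $h|_x$ is split, equality holds if and only if $x\nmid\operatorname{in}_Uh$, and then $\operatorname{in}_{U/x}(h|_x)=(\operatorname{in}_Uh)|_x$.*

*(b) If $y\notin U$ and $\bar y\nmid\operatorname{in}_Uh$, then $\operatorname{in}_{(U+y)/y}(h|_y)=(\operatorname{in}_Uh)|_{\bar y}$.*

*Proof.* Take $x$, respectively $y$, as a coordinate. Setting it to zero cannot lower the order. The order is preserved exactly when the initial form survives, and what survives is then the new initial form. The sum in (a) is at most $e-\operatorname{ord}_{U/x}(h|_x)$, with equality if $h|_x$ is split. ∎

### 2.2 Projections of finite sets

**Lemma 6.** *Let $U_1,\dots,U_t$ be independent, and let $Y$ be a finite nonempty set of points outside their sum. Let $\mu_j(y)=|Y\cap(U_j+y)|$.*

*(a) For some $j$, the average of $\log\mu_j(y)$ over $y\in Y$ is at most $\frac1t\log|Y|$.*

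*(b) If, for every $j$, at most $k$ fibers of $U_j$ suffice to cover half of $Y$, then $|Y|\le2k|Y|^{2/t}$.*

*Proof.* Choose a functional that vanishes on $\sum U_j$ and on no point of $Y$. Scale the points of $Y$ so that it takes the value 1 on them. Let $U_0$ be a complement of $\sum U_j$, and write a uniformly random $y\in Y$ as $(y_0,\dots,y_t)$ with $y_j\in U_j$.

The points of $Y\cap(U_j+y)$ are those that agree with $y$ outside component $j$. So the average of $\log\mu_j$ is the entropy of $y_j$ given all the other components. By the chain rule these $t$ entropies sum to at most $\log|Y|$. This proves (a).

For (b), assume $|Y|\ge2k$ and take $j$ from (a). If $Y'$ is the covered set, convexity gives
$$\sum_{y\in Y'}\log\mu_j(y)\ \ge\ |Y'|\log\frac{|Y'|}k\ \ge\ \frac{|Y|}2\log\frac{|Y|}{2k}.$$
The left side is at most $\frac{|Y|}t\log|Y|$. ∎

### 2.3 Known results

Besides the theorems of Bertini and Bézout, we use the following.

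**Theorem 7** ([BDWY11]). *Consider a complex matrix with $\nu$ columns. Suppose that each row has at most $q$ nonzero entries, each column has at least $k$, and the supports of two columns share at most one row. Then the kernel has dimension at most $(q\nu/2k)^2$.*

**Theorem 8** (Mason–Stothers, see [Mas84]). *Let $A,B$ be coprime univariate polynomials over $\mathbb K$ whose derivatives are not both zero. Then $\deg A$ is less than the number of distinct roots of $AB(A-B)$.*

**Theorem 9.** *Given a black box for a form $f$ of degree $d$ over a finite field, the following can be computed in randomized time $\mathrm{poly}(n,d,\log|\mathbb F|)$, with success probability $1-o(1)$.*

*(a) ([KT90], see [Shp09, Section 3.1]) The linear factors of $f$ with their multiplicities, and a black box for $\operatorname{sim}(f)$.*

*(b) ([Sin22, Proposition 1]) If $f$ has a circuit and $\operatorname{rank}(f)\ge5$, all subspaces of $\mathbb F^n$ of codimension two on which $\operatorname{sim}(f)$ vanishes. There are at most $3d^7$ of them.*

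## 3 Relations among linear forms

In this section we prove Theorem 4. Fix an irreducible form $h$ of degree $e\ge2$. Let $V$ be its space of essential variables, $r=\dim V$, and $\Lambda=\Lambda(h)$. The *support* of a subgroup of $\Lambda$ is the union of the supports of its members. For a set of points $U$ we put $\delta(U)=\sum_{z\in U}\delta(z)$.

Call a subspace $U$ a *center* of $\delta$ if $\delta$ sums to zero on every fiber of $U$. In that case $\delta(U)=0$, and every subspace containing $U$ is also a center.

The proof has three stages.

- We find $\Omega(r)$ independent $h$-lines that each carry few points of $\operatorname{supp}\Lambda$. A relation that vanishes on such a line has that line as a center.
- We show that the support of a relation has a small projection from a suitable center. Given many independent centers, Lemma 6 then forces many $h$-lines through each point outside a proper subspace.
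- We apply Theorem 7.

### 3.1 Basic properties

A nonzero relation $\delta$ gives coprime split forms $A,B$ of equal degree with $h\mid A-B$. They are scalar multiples of $\prod_{\delta(z)>0}z^{\delta(z)}$ and $\prod_{\delta(z)<0}z^{-\delta(z)}$.

**Lemma 10.** *Let $\delta\in\Lambda$ be nonzero and let $\ell$ be an $h$-line.*

*(a) $h|_x$ is split for every $x\in\operatorname{supp}\delta$, and $\operatorname{supp}\delta$ spans $V$.*

*(b) $\sum_{z\in\ell}m(z,\ell)\delta(z)=0$. So if $\ell$ meets $\operatorname{supp}\delta$, then $\delta$ takes both signs on $\ell$.*

*(c) If $\ell$ misses $\operatorname{supp}\delta$, then $\ell$ is a center of $\delta$.*

*(d) If $\delta(U)=0$ for a subspace $U$, then no point of $U\cap\operatorname{supp}\delta$ divides $\operatorname{in}_Uh$.*

*(e) If $\ell$ meets $\operatorname{supp}\delta$, then $m(z,\ell)=\operatorname{ord}_\ell h$ for some $z\in\ell\cap\operatorname{supp}\delta$.*

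*Proof.* (a) If, say, $x\mid A$, then $h|_x$ divides the split form $B|_x$. For $x\notin V$ the form $h|_x$ would still be irreducible, so $\operatorname{supp}\delta\subseteq V$. Conversely, $A-B$ is a polynomial in the forms of $\operatorname{supp}\delta$, and so is its factor $h$.

(b) Let $\mathcal O$ be the local ring of the hypersurface $h=0$ at the prime $(\ell)$. It is a one-dimensional Noetherian domain, so $a\mapsto\operatorname{length}(\mathcal O/a)$ is additive on products [Ful98, §1.2]. This length is $m(z,\ell)$ for $z\in\ell$. It is zero for other linear forms and for constants. Now use $A=B$ in $\mathcal O$.

(c) We have $A\equiv B\not\equiv0$ modulo $(\ell)$. Apply unique factorization.

(d) Here $A$ and $B$ have the same order along $U$. A point $x\in U\cap\operatorname{supp}\delta$ divides exactly one of $\operatorname{in}_UA$ and $\operatorname{in}_UB$. So their difference is not divisible by $x$. In particular it is nonzero and equals $\operatorname{in}_U(A-B)$, which is a multiple of $\operatorname{in}_Uh$.

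(e) By Lemma 5(a) we need a point $z\in\ell\cap\operatorname{supp}\delta$ with $z\nmid\operatorname{in}_\ell h$. If $\delta(\ell)=0$, use (d). If $\delta(\ell)>0$, then $\operatorname{in}_\ell(A-B)=-\operatorname{in}_\ell B$, and any $z\in\ell$ with $\delta(z)>0$ will do. The remaining case is symmetric. ∎

Every $h$-line lies in $V$. Indeed, $h\in(\ell)\cap\mathbb K[V]$ implies $h\in(\ell\cap V)$, and $h$ has no linear factor. For the rest of the section we work inside $V$, and assume $r\ge5$ and $\Lambda\neq0$.

**Lemma 11.** $|\operatorname{supp}\Lambda|\le e^{12}$.

*Proof.* We first show, following [Sin22], that there are finitely many $h$-lines. It suffices to find a finite set of points that meets all of them. Fix a nonzero relation $\delta$, and call a line through two points of $\operatorname{supp}\delta$ a *chord*.

Let $\ell$ be an $h$-line that misses $\operatorname{supp}\delta$. It is a center, so every point of the support lies on a chord that meets $\ell$. These chords span $V$. If they all meet $\ell$ in the same point, that point is the intersection of two chords. Otherwise $\ell\subseteq L'+L''$ for two of them. As $r\ge5$, a third such chord $L$ is not inside $L'+L''$, and $L\cap(L'+L'')$ is a point of $\ell$. Only finitely many points arise in these two ways.

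Next apply a general linear map from $V$ onto a space of dimension five. The image $h'$ of $h$ is irreducible by Bertini's theorem. The image of $\delta$ is a relation modulo $h'$ whose support spans five dimensions. So there are finitely many $h'$-lines, and the $h$-lines map injectively to them. In general coordinates they all lie in one affine chart $\mathbb K^6$ of the Grassmannian, where they are defined by equations of degree at most $e$. By Bézout's theorem there are at most $e^6$ of them.

Finally, let $x\in\operatorname{supp}\Lambda$. Either $x$ lies on two $h$-lines, or it lies on exactly one, say $\ell$. In the second case $x\mid\operatorname{in}_\ell h$ by Lemma 5(a), since $e(\ell)>0$. So there are at most $\binom{e^6}2+e^7\le e^{12}$ such points. ∎

This proves Theorem 4 for $r<32$. From now on let $r\ge32$, and put
$$N=e^{12},\qquad t=\lfloor r/4\rfloor,\qquad s=\lfloor r/32\rfloor,\qquad R=16N^{2/s}.$$
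Note that $4s\le t/2$ and $R=O(e^{c/r})$.

### 3.2 Independent lines with few points

**Lemma 12.** *If $\dim\Lambda\ge2$, then there are $t$ independent $h$-lines, each containing at most $N^{1/t}+1$ points of $\operatorname{supp}\Lambda$.*

*Proof.* We claim that every subspace $Z$ with $\dim Z\le r-3$ is disjoint from some $h$-line. Suppose not. Take $y,y'\in\operatorname{supp}\Lambda\setminus Z$, and put $U=Z+y+y'\ne V$. All $h$-lines through $y$ or $y'$ lie in $U$, while $e(U)>0$. By Lemma 5(a), both $y$ and $y'$ divide $\operatorname{in}_Uh$. By Lemma 10(d), $\delta(U)=0$ then implies $\delta(y)=\delta(y')=0$.

So the nonzero functionals $\delta\mapsto\delta(y)$ and $\delta\mapsto\delta(y')$ are both multiples of $\delta\mapsto\delta(U)$, and hence are proportional. By Lemma 10(a), a relation is determined by its values outside $Z$. Thus $\dim\Lambda\le1$, a contradiction.

Now let $Z$ be the sum of the lines chosen so far, so $\dim Z\le2t-2$. By the claim there are $h$-lines $L_1,\dots,L_t$ such that $Z'=Z\oplus L_1\oplus\dots\oplus L_t$ is direct. As $Z'\ne V$, the set $Y=\operatorname{supp}\Lambda\setminus Z'$ is nonempty. Lemma 6(a) gives $y\in Y$ and $j$ with $|Y\cap(L_j+y)|\le N^{1/t}$.

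The split form $h|_y$ vanishes modulo $L_j$, so some $h$-line $\ell$ through $y$ lies in $L_j+y$. This line meets $Z'$ in a single point, which lies on $L_j$. Hence $\ell$ is disjoint from $Z$ and contains at most $N^{1/t}+1$ points of $\operatorname{supp}\Lambda$. We choose it next. ∎

### 3.3 Projecting from a center

The next lemma compares a projection of the support with the number of $h$-lines through a single point.

**Lemma 13.** *Let $U$ be a center of $\delta\in\Lambda$ with $\operatorname{ord}_Uh>0$. Let $x\in U\cap\operatorname{supp}\delta$, and let $Z\supseteq U$ be a subspace. Let $k$ be the number of $h$-lines through $x$ that are not contained in $Z$. Then $\operatorname{supp}\delta\setminus Z$ meets at most*
$$k+\frac{2e(Z)}{\operatorname{ord}_Uh}$$
*fibers of $U$.*

*Proof.* Write $\operatorname{in}_UA=A_U\bar A$ and $\operatorname{in}_UB=B_U\bar B$, where $A_U$ and $B_U$ collect the factors that lie in $U$. Since $U$ is a center, $\bar B=\kappa\bar A$ for a scalar $\kappa$. As in Lemma 10(d), $\operatorname{in}_U(A-B)=(A_U-\kappa B_U)\bar A$. Therefore
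$$\operatorname{in}_Uh=h_U\,Q,\qquad h_U\in\mathbb K[U],\quad Q\in\mathbb K[V/U],$$
and no point of $\operatorname{supp}\delta$ divides $h_U$.

By Lemma 5(a), the factors of $Q$ are the images of the $h$-lines through $x$ that are not in $U$. So at most $k$ fibers outside $Z$ satisfy $\bar y\mid Q$.

Let $F_1,\dots,F_p$ be the nonempty intersections of $\operatorname{supp}\delta$ with the other fibers outside $Z$. We must show that $p\le2e(Z)/\operatorname{ord}_Uh$, and we may assume $p>0$.

Let $y\in F_i$. By Lemma 5(b), the initial form of the split form $h|_y$ is $h_U\cdot Q|_{\bar y}$. So $h_U$ is split, say $h_U=\prod_{u\in\Gamma}u^{a_u}$ up to a scalar, and
$$m(y,y+u)=a_u\qquad\text{for all }u\in\Gamma .$$
Here $\sum_ua_u=\operatorname{ord}_Uh$.

As $u\notin\operatorname{supp}\delta$, all points of $\operatorname{supp}\delta$ on the $h$-line $\ell=y+u$ belong to $F_i$. By Lemma 10(b) there are at least two of them. By Lemma 10(e), $\operatorname{ord}_\ell h=a_u$, and so $m(u,\ell)\ge a_u$. Let $n_{iu}$ be the number of lines through $u$ that meet $F_i$. Lemma 5(a), applied to $u\in Z$, gives
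$$a_u\sum_{i=1}^pn_{iu}\le e(Z).\tag{1}$$

On the other hand, these $n_{iu}$ lines partition $F_i$ into parts of sizes $b_j\ge2$. The number of ordered pairs of distinct points of $F_i$ that are collinear with $u$ is therefore
$$\sum_j b_j(b_j-1)\ \ge\ \frac12\sum_j b_j^2\ \ge\ \frac{|F_i|^2}{2n_{iu}} .$$
A pair is collinear with only one point of $U$. Hence
$$\sum_{u\in\Gamma}\frac1{n_{iu}}\le2.\tag{2}$$
Sum (2) over $i$, and use Cauchy–Schwarz and (1):
$$2p\ \ge\ \sum_{u}\sum_i\frac1{n_{iu}}\ \ge\ \sum_u\frac{p^2}{\sum_in_{iu}}\ \ge\ \frac{p^2\operatorname{ord}_Uh}{e(Z)} .\qquad∎$$

### 3.4 Many centers force many lines

**Proposition 14.** *Let $P\subseteq\operatorname{supp}\Lambda$ be nonempty, and let $\delta_1,\dots,\delta_t\in\Lambda$ be supported in $P$. Suppose that*

- *each $\delta_i$ has a center $T_i$ of dimension one or two, and $T_1,\dots,T_t$ are independent;*
- *each point of $P$ lies in $\operatorname{supp}\delta_i$ for all but at most $t/20$ indices $i$.*

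*Then there is a subspace $Z\ne V$ such that every point of $P\setminus Z$ lies on more than $|P|/R$ $h$-lines disjoint from $Z$. In particular, $|P|\le Re$.*

*Proof.* The last sentence follows because $P$ spans $V$, so $P\setminus Z$ is nonempty.

Put $k=|P|/R$, and suppose that no such $Z$ exists. Call an index $i$ *good* if $|\operatorname{supp}\delta_i|\ge\frac45|P|$. By Markov's inequality, at most $t/4$ indices are not good.

We construct independent subspaces $U_1,\dots,U_s$, each of dimension at most four. Write $Z_j=U_1+\dots+U_j$, with $Z_0=0$. Step $j$ makes three choices.

1. By our supposition, some $x\in P\setminus Z_{j-1}$ lies on at most $k$ $h$-lines disjoint from $Z_{j-1}$. These are exactly the $h$-lines through $x$ that are not contained in $Z_{j-1}+x$.
2. Choose a good index $i=i_j$ such that $x\in\operatorname{supp}\delta_i$ and $T_i$ is disjoint from $Z_{j-1}+x$. At most $t/4+t/20+t/2<t$ indices are excluded.
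3. The subspace $Z'=Z_{j-1}+x+T_i\neq V$ is a center of $\delta_i$. By Lemmas 10(d) and 5(a), the $h$-lines through $x$ that are not in $Z'$ have total multiplicity $e(Z')>0$. Choose one of them, $\ell$, with $m(x,\ell)\ge e(Z')/k$.

Set $U_j=\ell+T_i$. It is disjoint from $Z_{j-1}$ and is a center of $\delta_i$. The same two lemmas give
$$\operatorname{ord}_{U_j}h\ \ge\ m(x,\ell)\ \ge\ e(Z')/k\ \ge\ e(Z_j)/k .$$
By Lemma 13, $\operatorname{supp}\delta_{i_j}\setminus Z_j$ meets at most $3k$ fibers of $U_j$.

Let $Y=P\setminus Z_s$. We show that $Y$ is large. Choose a good $i$ with $T_i$ disjoint from $Z_s$. A fiber of $T_i$ contains at most one point of $Z_s$, and it never contains exactly one point of $\operatorname{supp}\delta_i$. So at least half of $\operatorname{supp}\delta_i$ lies outside $Z_s$, and $|Y|\ge\frac25|P|$.

Each $\operatorname{supp}\delta_{i_j}$ misses at most $|P|/5\le|Y|/2$ points of $Y$. Lemma 6(b) therefore gives $|Y|\le6kN^{2/s}$. Hence $|P|\le15kN^{2/s}=\frac{15}{16}|P|$, a contradiction. ∎

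### 3.5 Proof of Theorem 4

We may assume $\dim\Lambda\ge2$. Let $T_1,\dots,T_t$ be the lines of Lemma 12. For a subgroup $\Lambda'\subseteq\Lambda$, let $\Lambda'_i$ consist of its members that vanish at every point of $T_i$. Define
$$\Phi(\Lambda')=\sum_{i=1}^t(\dim\Lambda'-\dim\Lambda'_i).$$
Then $\Phi\ge0$ and $\Phi(\Lambda)\le t(N^{1/t}+1)$.

Start with $\Lambda'=\Lambda$. As long as some $z\in\operatorname{supp}\Lambda'$ lies outside $\operatorname{supp}\Lambda'_i$ for more than $t/20$ indices, replace $\Lambda'$ by $\{\delta\in\Lambda':\delta(z)=0\}$. Each replacement lowers $\dim\Lambda'$ by one. It leaves $\Lambda'_i$ unchanged for those indices, and lowers $\dim\Lambda'_i$ by one for the others. So $\Phi$ drops by more than $t/20$. When the process stops,
$$\dim\Lambda-\dim\Lambda'\le20(N^{1/t}+1).$$

Suppose $\Lambda'\ne0$. Let $P=\operatorname{supp}\Lambda'$, and choose $\delta_i\in\Lambda'_i$ with $\operatorname{supp}\delta_i=\operatorname{supp}\Lambda'_i$. By Lemma 10(c), $T_i$ is a center of $\delta_i$. So Proposition 14 applies and gives a subspace $Z$.

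Call an $h$-line *short* if it is disjoint from $Z$ and contains at most $2R+1$ points of $P$. Fewer than $|P|/2R$ lines through a given point of $P$ contain more than $2R+1$ points of $P$. So every point of $P\setminus Z$ lies on more than $|P|/2R$ short lines.

Form the matrix whose rows are the short lines and whose columns are the points of $P\setminus Z$. Its entry is $m(z,\ell)$ if $z\in\ell$, and zero otherwise. By Theorem 7 its kernel has dimension at most $((2R+1)R)^2\le9R^4$. Restriction to $P\setminus Z$ maps $\Lambda'$ into this kernel by Lemma 10(b), and is injective by Lemma 10(a). Hence
$$\dim\Lambda\le20(N^{1/t}+1)+9R^4=O(e^{c/r}).\qquad∎$$

## 4 The number of circuits

In this section we prove Theorems 1 and 2. Let $\mathbb K$ be the algebraic closure of $\mathbb F$. Put $g=\operatorname{sim}(f)$ and $\gamma=\deg g$.

### 4.1 From circuits to relations

**Lemma 15.** *Suppose that $f$ is not split over $\mathbb F$ and has a circuit of rank $r\ge3$. Then $g$ has no linear factor over $\mathbb K$. Every irreducible factor of $g$ over $\mathbb K$ has $r$ essential variables. Every circuit for $f$, over $\mathbb F$ or over $\mathbb K$, has rank $r$.*

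*Proof.* Let $G(A-B)$ be the given circuit, and let $u$ be a linear factor of $A-B$ over $\mathbb K$. Since $A\equiv B\not\equiv0$ modulo $u$, each factor of $AB$ lies on a line through $u$ that is spanned by a factor of $A$ and a factor of $B$. As $r\ge3$, two of these lines are distinct, so $u$ is defined over $\mathbb F$. This proves the first claim.

For any circuit $G'(A'-B')$ we now have $g\mid A'-B'$. The other claims follow from Lemma 10(a). ∎

The lemma applies whenever $\operatorname{rank}(f)\ge3$, because a split form $Gx=G(x-y)+Gy$ has rank at most two.

Assume now that $r=\operatorname{rank}(f)\ge5$, and fix an irreducible factor $h$ of $g$ over $\mathbb K$. Order the two gates of each circuit arbitrarily. The *vector* of the circuit $G(A-B)$ is the function $\delta$ for which $A/B$ is proportional to $\prod z^{\delta(z)}$. It lies in $\Lambda(h)$, and $\|\delta\|_1=2\deg A$.

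**Lemma 16.** *The vectors $\delta,\delta'$ of two different circuits satisfy $\|\delta-\delta'\|_1\ge2\gamma$.*

*Proof.* The form $g$ divides $A-B$ and $A'-B'$, and hence divides $AB'-A'B$. This last form is nonzero. Otherwise $A/B=A'/B'$, and then the gates $fA/(A-B)$ and $fA'/(A'-B')$ coincide. Cancelling $\gcd(AB',A'B)$, which is coprime to $g$, leaves a nonzero multiple of $g$ of degree $\frac12\|\delta-\delta'\|_1$. ∎

### 4.2 Linear factors of a simple circuit

The form $A-B$ may have linear factors, so $\deg A$ may exceed $\gamma$. The next lemma bounds the ratio.

**Lemma 17.** *There is an integer $\Delta=O(d^{c/r})\cdot\gamma$, given explicitly by $d$, $r$ and $\gamma$, such that $\deg A\le\Delta$ for every circuit $G(A-B)$ of $f$.*

*Proof.* For $r<32$ take $\Delta=d$. Otherwise use the parameters of Section 3. Write $A-B=gC$ with $C$ split. Let $\delta$ be the vector of the circuit, let $P=\operatorname{supp}\delta$, and let $Z$ be the span of the factors of $C$. Each such factor lies outside $P$ and is a center of $\delta$.

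In characteristic $p$, if $p$ divides $\delta$, then $A$, $B$, $g$ and $C$ are all $p$-th powers over $\mathbb K$. Taking roots preserves $h$, $P$ and the ratio $\deg A/\gamma$. So we may assume that the characteristic does not divide $\delta$.

*Case 1: $\dim Z\le r-3$.* Three points of $P$ are independent modulo $Z$. Two of them, $x$ and $x'$, divide the same gate, say $A$. Since $B|_{x'}=-g|_{x'}C|_{x'}$, at most $\gamma$ factors of $B$, counted with multiplicity, lie outside $Z+x'$.

Since $C|_x$ divides $B|_x$, at least $\deg C$ factors of $B$ lie on lines $x+u$ with $u\mid C$. Such a line meets $Z+x'$ only in $u$, and $u\nmid B$. Hence $\deg C\le\gamma$ and $\deg A\le2\gamma$.

*Case 2: $\dim Z\ge r-2$.* Take $t$ independent factors of $C$ as centers in Proposition 14, with every $\delta_i=\delta$. This gives $|P|\le R\gamma$.

Next we count the distinct factors of $C$. Choose $2t$ independent points of $P$ and divide them into two groups of $t$. The two spans are disjoint, so one of them misses at least half of the distinct factors of $C$. Let $Y$ be the set of factors that it misses.

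Each point of $Y$ is a center. So for every $x$ in that group, $Y$ is covered by the lines joining $x$ to other points of $P$. Lemma 6(b) gives $|Y|\le2|P|d^{2/t}$. Thus $C$ has at most $4|P|d^{2/t}$ distinct factors.

Restrict $A$ and $B$ to a general affine line in $\mathbb K^n$ and apply Theorem 8:
$$\deg A\ \le\ |P|+4|P|d^{2/t}+\gamma\ \le\ (R+4Rd^{2/t}+1)\,\gamma .$$
Finally $R\le16d^{24/s}$, because $e\le d$. ∎

### 4.3 Proof of Theorem 1

Let $\rho=\dim\Lambda(h)$, and work in the real span of $\Lambda(h)$ with the $\ell_1$ norm. By Lemma 16, the open balls of radius $\gamma$ around the vectors of the circuits are disjoint. By Lemma 17 they lie in the ball of radius $2\Delta+\gamma$ around the origin. Comparing volumes, the number of circuits is at most
$$(1+2\Delta/\gamma)^{\rho}.$$
By Theorem 4 and Lemma 17 this is $2^{O(d^{c/r})}$. ∎

### 4.4 Proof of Theorem 2

We first find a binary form with many circuits, and then raise its rank.

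Let $D$ be the largest power of two with $(4D^2)^{r-1}\le d$, and let $q=4D^2$. Then $D>d^{1/(2r)}/4$. Also $D\ge32$, because $r\le\frac1{12}\log d$.

Fix an irreducible quadratic $\varphi\in\mathbb F_q[X]$. There are $\binom qD\ge(4D)^D$ monic polynomials of degree $D$ with $D$ distinct roots in $\mathbb F_q$. Some residue class modulo $\varphi$ contains $M\ge(4D)^D/q^2$ of them. A difference of two members of this class is a multiple of $\varphi$ of degree less than $D$, so it takes at most $q^{D-2}$ values. In characteristic two the difference depends only on the unordered pair. So some nonzero multiple $F$ of $\varphi$ is the difference of at least
$$\frac{\binom M2}{q^{D-2}}\ \ge\ \frac{(4D)^{2D}}{4q^{D+2}}\ =\ \frac{4^D}{64D^4}\ \ge\ 2^D$$
unordered pairs. Homogenize to degree $D$. Then $F(X,Y)$ has at least $2^D$ circuits.

Take variables $x,y,z_1,\dots,z_{r-2}$. Let $W$ be the $\mathbb F_q$-span of the $z_i$, and let $\Psi(x)=\prod_{w\in W}(x+w)$. This polynomial is $\mathbb F_q$-linear in $x$ [Ore33]. Hence
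$$\Psi(x)-a\Psi(y)=\prod_{w\in W}(x-ay+w)\qquad\text{for all }a\in\mathbb F_q .$$
So the substitution $X=\Psi(x)$, $Y=\Psi(y)$ turns our circuits for $F$ into circuits for $f_0=F(\Psi(x),\Psi(y))$. They remain distinct, and each has rank $r$.

The form $f_0$ is not split over $\mathbb F_q$. Indeed, for a root $\theta$ of $\varphi$, its factor $\Psi(x)-\theta\Psi(y)$ is not proportional to a form over $\mathbb F_q$.

Since $\deg f_0=Dq^{r-2}\le d$, we can multiply $f_0$ by a power of $x$ to get a form $f$ of degree $d$. It has at least $2^D$ circuits, and $\operatorname{rank}(f)=r$ by Lemma 15. ∎

## 5 Listing the circuits

In this section we prove Theorem 3, keeping the notation $g,\gamma,h,\Delta$ of Section 4.

We may assume that $|\mathbb F|$ exceeds a large fixed power of $nd$. Otherwise we list the circuits over an extension, where the rank is the same by Lemma 15, and keep those defined over $\mathbb F$. The random substitutions below then succeed with probability $1-o(1)$. They only require $\mathrm{poly}(d)$ nonzero polynomials, each of degree $O(d)$, not to vanish.

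---

**Algorithm 1** Listing all circuits

1. **Candidates:** Find the $g$-lines defined over $\mathbb F$. From them compute a set $\mathcal C$ of $\mathrm{poly}(d)$ points that contains the support of the vector of every circuit.
2. **Linear equations:** Compute a subspace $\mathcal L\subseteq\mathbb Q^{\mathcal C}$ that contains these vectors and has dimension at most $\dim\Lambda(h)$.
3. **A net:** Compute integer vectors such that the vector of each circuit is within $\ell_1$ distance $\gamma/3$ of one of them.
4. **Decoding:** From each of these, recover a possible ratio $A/B$. Output the corresponding circuit if it computes $f$.

---

### 5.1 Step 1: Candidates

Theorem 9 gives a black box for $g$ and the list $\mathcal S$ of $g$-lines defined over $\mathbb F$. For every $x$ in the support of the vector of a circuit, $g|_x$ is split over $\mathbb F$. So the lines of $\mathcal S$ span $V$, and we learn $r$ and $\Delta$.

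As in Lemma 11, such an $x$ either is the intersection of two lines of $\mathcal S$, or divides $\operatorname{in}_\ell g$ for a line $\ell\in\mathcal S$ through it. We collect all the intersections. For each $\ell\in\mathcal S$ we also choose coordinates extending a basis of $\ell$, and substitute random values for the other coordinates. We interpolate the resulting bivariate polynomial and collect the linear factors of its lowest homogeneous part. This covers the second possibility.

For each collected point $x$ and each $\ell\in\mathcal S$ through it, fix coordinates $x,w,y_1,\dots,y_{n-2}$ such that $x$ and $w$ span $\ell$. Write
$$g=\sum_{i,j}x^iw^jg_{ij}(y),\qquad E(x,\ell)=\{(i,j):g_{ij}\ne0\}.\tag{3}$$
A random substitution for $y$ reveals $E(x,\ell)$. The multiplicity of $\ell/x$ in $g|_x$ is the least $j$ with $(0,j)\in E(x,\ell)$. We keep $x$ only if these multiplicities sum to $\gamma$, that is, only if $g|_x$ is split over $\mathbb F$. The remaining points form the set $\mathcal C$ of *candidates*.

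### 5.2 Step 2: Linear equations

Let $\mathcal L\subseteq\mathbb Q^{\mathcal C}$ be defined by $\sum_z\delta(z)=0$ and the following equations, for each $\ell\in\mathcal S$.

- **(i)** $\delta(\ell)=0$, unless $\operatorname{in}_\ell g$ is a product of candidates on $\ell$ and a form in the variables $y$.
- **(ii)** $\delta(\ell)+(\tau-1)\delta(x)=0$, for every candidate $x\in\ell$ and every $\tau>1$ such that $\tau i+j$ attains its minimum over $E(x,\ell)$ at least twice.

The system is computable in polynomial time. For (i), the multiplicity of a candidate $x$ in $\operatorname{in}_\ell g$ is read from $E(x,\ell)$, and we check whether these multiplicities sum to $\operatorname{ord}_\ell g$.

**Lemma 18.** *The vector of every circuit lies in $\mathcal L$, and every integer vector in $\mathcal L$ lies in $\Lambda(h)$.*

*Proof.* Let $\delta$ be the vector of $G(A-B)$. If $\delta(\ell)\ne0$, then $\operatorname{in}_\ell(A-B)$ is $\operatorname{in}_\ell A$ or $-\operatorname{in}_\ell B$. Its factor $\operatorname{in}_\ell g$ then has the exceptional shape in (i).

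For (ii), give $x,w,y$ the weights $\tau,1,0$. The least weights of $A$ and $B$ differ by $\delta(\ell)+(\tau-1)\delta(x)$. If this is nonzero, the part of least weight of $A-B$ is a monomial in $x,w$ times a form in $y$. The same then holds for its factor $g$, so the minimum is attained only once. Hence $\delta\in\mathcal L$.

Conversely, let $\delta\in\mathcal L$ be integral. Regard $\phi=\prod z^{\delta(z)}$ as a rational function on the normalization of the projective hypersurface $h=0$. It is constant if $v(\phi)=0$ for the valuation $v$ of every prime divisor. This condition is clear if no candidate vanishes on the divisor.

Otherwise some candidate $z$ vanishes on it. The normalization map is finite and $g|_z$ is split over $\mathbb F$, so the divisor maps onto the zero set of a line $\ell\in\mathcal S$. Dehomogenize by a linear form outside $\ell$. Then $v$ is positive on $\ell$. It vanishes on all other linear forms, and on all nonzero forms in $y$. Let $v_0$ be the least value of $v$ on $\ell$. At most one point of $\ell$ has a larger value.

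Suppose that no candidate has a larger value, so that $v(\phi)=v_0\delta(\ell)$. If $\operatorname{in}_\ell g$ had the exceptional shape, its value would be exactly $v_0\operatorname{ord}_\ell g$. All other terms of $g$ have larger value, contradicting $g=0$ on the hypersurface. So (i) applies and $v(\phi)=0$.

Suppose instead that a candidate $x$ has value $\tau v_0$ with $\tau>1$. The terms of (3) have values $(\tau i+j)v_0$ and sum to zero, so the minimum is attained at least twice. By (ii), $v(\phi)=v_0\big(\delta(\ell)+(\tau-1)\delta(x)\big)=0$. ∎

By Theorem 4, the dimension $\rho$ of $\mathcal L$ is $O(d^{c/r})$.

### 5.3 Step 3: A net

Take a basis $a_1,\dots,a_\rho$ of $\mathcal L$. By linear programming, subtract from each $a_j$ a closest vector, in $\ell_1$, from the span of $a_1,\dots,a_{j-1}$. Normalize the result to get $b_j$. Then $b_j$ has norm 1 and is at distance 1 from the span of its predecessors.

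If $\delta=\sum\lambda_jb_j$, then $|\lambda_\rho|\le\|\delta\|_1$ and $\|\delta-\lambda_\rho b_\rho\|_1\le2\|\delta\|_1$. By induction, $|\lambda_j|\le2^{\rho-j}\|\delta\|_1$. For the vector of a circuit this is at most $2^\rho\Delta$.

Let each $\lambda_j$ run over a grid of spacing $\gamma/(3\rho)$ that covers $[-2^\rho\Delta,2^\rho\Delta]$. The vector $\delta$ of any circuit is within $\gamma/6$ of one of the resulting combinations. Round the coordinates of each combination to the nearest integers. Since $\delta$ is integral, this at most doubles the distance. So one of the rounded vectors $\tilde\delta$ satisfies $\|\delta-\tilde\delta\|_1\le\gamma/3$.

The number of vectors is at most $(6\rho2^\rho\Delta/\gamma+3)^\rho=2^{O(d^{c/r})}$.

### 5.4 Step 4: Decoding

Restrict everything to a random affine line in $\mathbb F^n$. The candidates become polynomials of degree one with distinct roots. The form $g$ becomes a polynomial of degree $\gamma$ that is coprime to them, and we interpolate it.

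Let a circuit have $A/B=\kappa\prod z^{\delta(z)}$, and suppose that $\|\delta-\tilde\delta\|_1\le\gamma/3$. Write
$$\kappa\prod z^{\delta(z)-\tilde\delta(z)}=P_0/Q_0$$
in lowest terms. Both $P_0$ and $Q_0$ have degree at most $\gamma/3$. Since $A/B\equiv1$ modulo $g$, the pair $(P_0,Q_0)$ solves the linear system
$$P\equiv Q\prod z^{-\tilde\delta(z)}\pmod g,\qquad\deg P,\ \deg Q\le\gamma/3 .$$
For any nonzero solution $(P,Q)$, the polynomial $PQ_0-P_0Q$ is a multiple of $g$ of degree less than $\gamma$. So $P/Q=P_0/Q_0$. The orders of this function at the roots of the candidates give $\delta$, and then $\kappa$. This determines $A$ and $B$ up to a common scalar.

We run this procedure for every $\tilde\delta$ in the net. We discard the outcome unless it gives coprime $A,B$ of the same degree, between 1 and $d$. Such a pair belongs to a circuit for $f$ exactly when $\operatorname{Lin}(A-B)$ divides $\operatorname{Lin}(f)$ and $f$ is proportional to
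$$\frac{\operatorname{Lin}(f)}{\operatorname{Lin}(A-B)}\,(A-B).$$
We test this using Theorem 9(a) and random evaluations. The test also yields $G$.

### 5.5 Completing the proof of Theorem 3

Steps 1 and 2 take polynomial time. Steps 3 and 4 spend time $\mathrm{poly}(n,d,\log|\mathbb F|)$ on each of $2^{O(d^{c/r})}$ vectors. Repeating each final test $\mathrm{poly}(n,d)$ times makes all the tests correct with probability $1-o(1)$. In that event every circuit for $f$ is output, and nothing else is. We remove repetitions from the list. ∎

## References

[BDWY11] B. Barak, Z. Dvir, A. Wigderson, and A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. In *Proceedings of STOC*, 2011.

[DS06] Z. Dvir and A. Shpilka. Locally decodable codes with 2 queries and polynomial identity testing for depth 3 circuits. *SIAM J. on Computing*, 36(5):1404–1434, 2006.

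[EST88] P. Erdős, C. L. Stewart, and R. Tijdeman. Some diophantine equations with many solutions. *Compositio Mathematica*, 66, 1988.

[EZ04] J.-H. Evertse and U. Zannier. Linear equations with unknowns from a multiplicative group in a function field. arXiv:math/0401231, 2004.

[Ful98] W. Fulton. *Intersection Theory*. Second edition, Springer, 1998.

[KS07] N. Kayal and N. Saxena. Polynomial identity testing for depth 3 circuits. *Computational Complexity*, 16(2), 2007.

[KS09] Z. Karnin and A. Shpilka. Reconstruction of generalized depth-3 arithmetic circuits with bounded top fan-in. In *Proceedings of CCC*, 2009.

[KT90] E. Kaltofen and B. M. Trager. Computing with polynomials given by black boxes for their evaluations. *J. of Symbolic Computation*, 9(3):301–320, 1990.

[LW49] L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bulletin of the AMS*, 55, 1949.

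[Mas84] R. C. Mason. *Diophantine Equations over Function Fields*. Cambridge University Press, 1984.

[Ore33] O. Ore. On a special class of polynomials. *Transactions of the AMS*, 35, 1933.

[Shp09] A. Shpilka. Interpolation of depth-3 arithmetic circuits with two multiplication gates. *SIAM J. on Computing*, 38(6), 2009.

[Sin16] G. Sinha. Reconstruction of depth-3, top fan-in two circuits over characteristic zero fields. arXiv:1512.01256. Conference version in CCC 2016.

[Sin22] G. Sinha. Efficient reconstruction of depth three arithmetic circuits with top fan-in two. In *Proceedings of ITCS*, 2022. Numbering as in arXiv:2103.07445.

[SKHN75] Y. Sugiyama, M. Kasahara, S. Hirasawa, and T. Namekawa. A method for solving key equation for decoding Goppa codes. *Information and Control*, 27, 1975.

[SS13] N. Saxena and C. Seshadhri. From Sylvester–Gallai configurations to rank bounds: improved black-box identity test for depth-3 circuits. *J. ACM*, 60(5), 2013.

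[SS25] S. Saraf and D. Shringi. Reconstruction of depth 3 arithmetic circuits with top fan-in 3. In *Proceedings of CCC*, 2025.

[SSV25] S. Saraf, D. Shringi, and N. Varadarajan. Reconstruction of depth-3 arithmetic circuits with constant top fan-in. ECCC report TR25-222, 2025.
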